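# The Price Spread Needed to Shave the Peak of Minmax Households

Claude

*Autonomous unpublished manuscript*

***Abstract*—A household that minimizes its largest hourly cost moves little energy unless prices differ widely. We ask how large the ratio $R$ of the highest to the lowest price must be for one tariff to flatten the total load of such households. For divisible tasks with time windows on $n$ slots, we show that the best tariff leaves a worst-case peak of $(1+o(1))\,c(\alpha)$ times the centrally optimal peak as $n\to\infty$, uniformly in $R\ge1$. Here $\alpha=\ln(eR)/\ln n$, and $c(\alpha)$ is the norm of the uncentered Hardy–Littlewood maximal operator on $L^{1+\alpha}(\mathbb R)$. A feedback rule that reads only the total load converges to the least spread that meets any attainable peak target. For atomic tasks under arbitrarily small price noise, the upper bound holds for expected loads, with an additive granularity term and a factor that depends on the range of task lengths.**

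***Index Terms*—demand-response, price setting, peak shaving, maximal function**

## I. Introduction

Market-based Demand-Response relies on price differences to move consumption away from peak hours. Households that minimize their total bill tend to move to the same cheap hour and create a new peak. Xiao, Li, Boutaba and Hong [1] therefore proposed that each household minimize its *largest* hourly cost. Their simulations show that the aggregate peak is sensitive to the tariff, and they leave efficient price setting to future work. They also report that customers distrust unpredictable prices.

This suggests a question: **how much peak shaving can an operator obtain from minmax households if no price may exceed $R$ times another?** We call the ratio of the highest to the lowest price the *spread*. The benchmark is the smallest peak attainable by a central controller that respects the same time windows.

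We answer the question with a sharp constant for divisible tasks. For $\alpha>0$, let $c(\alpha)$ be the root $c>1$ of

$$\alpha(c-1)=1+c^{-\alpha}. \tag{1}$$

Grafakos and Montgomery-Smith [2] proved that this root is the norm of the uncentered Hardy–Littlewood maximal operator on $L^{1+\alpha}(\mathbb R)$. We show that the worst-case ratio of the best induced peak to the benchmark is asymptotic to $c(\ln(eR)/\ln n)$. In particular, as $n\to\infty$:

- **Fixed spread**: the ratio is asymptotic to $2\ln n/(1+\ln R)$.
- **Polynomial spread**: the ratio tends to $4$ for $R=\sqrt n$ and to $1+\sqrt2$ for $R=n$.
- **Fixed target**: to guarantee the ratio $c(\alpha)$, a spread of $n^{\alpha+o(1)}$ is necessary and sufficient.

The proof has three parts. First, we give a price setting algorithm whose limit has the least possible spread on every instance. Second, we bound that spread explicitly for every $n$. Third, we construct populations that match the bound. We then extend the upper bound to the atomic $minMax$ algorithm of [1] with slightly noisy prices. Up to the noise and a granularity term, the sharp constant survives for one-slot tasks, and it fails for longer tasks.

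Section II discusses earlier work. Section III formulates the problem and proves the main result. Section IV treats atomic tasks, Section V evaluates the bounds, and Section VI concludes.

## II. Related work

A minmax household with a single divisible task splits it in proportion to the reciprocal prices. This is the proportional allocation rule of Agrawal et al. [3]. Lattanzi et al. [4] showed that suitable weights make this rule nearly optimal for load balancing, and Cohen and Panigrahi [5] generalized their result. The quantitative form in [6, Corollary 64] reaches a factor $1+\eta$ with spread $\exp(O(n^2\log(n/\eta)/\eta))$. Bounds on the size of scaling factors for general matrices appear in [7].

These works allow arbitrary sets of eligible slots and split each task independently. We treat interval windows, allow the tasks of a household to interact, and find the exact exponent of the spread for every target. To our knowledge this trade-off is new even for one task per household. With one task per household and a flat tariff, the response is the Average Rate rule of Yao et al. [8], whose logarithmic peak is folklore.

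Other studies of pricing assume different behavior, including cost minimization under time-of-use prices [9], threshold policies [10], and strategic responses to peak charges [11].

Several of our tools are borrowed. Algorithm 1 is a clipped form of the multiplicative update in [5], and we analyze it as Yates [12] analyzes power control. The comparison at an extreme weight ratio in Theorem 3 also appears in [5]. Our exact households compute a lexicographically optimal base in the sense of Fujishige [13]. Lemma 2 is the standard embedding argument for Carleson measures [14]. Lemma 3 is the weak-type inequality of [2], which Grafakos and Kinnunen [15] extended to general measures. We prove the versions that we need.

## III. Algorithm for Price Setting

### A. Problem formulation

The horizon has slots $1,\dots,n$. A *tariff* is a vector $p\in(0,\infty)^n$ announced to all households. We write $w_t=1/p_t$, and $v(J)=\sum_{t\in J}v_t$ for any vector $v$.

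Each household has a finite list of tasks, in an order that does not depend on $p$. A *divisible* task $i$ has energy $e_i>0$, which may be distributed freely over an interval $I_i$ of slots, its *window*. A household with load $x_t$ in slot $t$ incurs the cost $\lambda_t=p_tx_t$ there. A population is any finite mixture of two kinds of household.

- A **greedy** household starts from $\lambda=0$ and takes its tasks in order. For task $i$ it finds the level $u_i$ with $\sum_{t\in I_i}w_t(u_i-\lambda_t)^+=e_i$, and replaces $\lambda_t$ by $\max\{\lambda_t,u_i\}$ on $I_i$. This is the divisible form of the $minMax$ algorithm of [1].
- An **exact** household minimizes its largest cost, then its second largest, and so on. Each of its tasks then uses only slots where $\lambda$ is smallest within the task's window, since otherwise a small transfer would improve the schedule.

Let $X_t(p)$ be the total load in slot $t$. Let $OPT$ be the smallest total peak over all schedules that respect the windows. The quantity of interest is

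$$\rho(n,R)=\sup_{\text{populations}}\ \inf_{p:\ \max p\le R\min p}\ \frac{\max_tX_t(p)}{OPT}.$$

The tariff may thus be tailored to the population. Table I defines the constants used throughout.

**TABLE I. Parameters determined by $\alpha>0$**

| Symbol | Definition |
|---|---|
| $C$ | $c(\alpha)$, the root of (1) |
| $\beta$ | $1+\alpha$ |
| $D$ | $(C-1)C^{\alpha-1}$ |
| $\sigma$ | $C-1-2/(\alpha\beta D)$ |
| $R_\alpha(n)$ | $\max\{1,\ (D/e)(n/\sigma)^\alpha\}$ |

The function $\alpha(c-1)-1-c^{-\alpha}$ is strictly increasing in both $\alpha>0$ and $c>1$. Hence $c(\alpha)$ is well defined, continuous and strictly decreasing. Equation (1) gives $1+1/\alpha<c(\alpha)<1+2/\alpha$, and then $\alpha c(\alpha)\to2$ as $\alpha\to0$. We also need

$$D<\min\{e,C^\alpha\},\qquad \sigma>\frac1{4\beta}. \tag{2}$$

To verify (2), put $k=C^\alpha$. Clearly $D<k$. Since $\ln k\le\alpha(C-1)=1+1/k$, we have $k<4$. Equation (1) also gives $\alpha C=\beta+1/k$ and $D=(k+1)/(\alpha C)$. If $\alpha\ge1$, then $D<5/2$. If $\alpha\le1$, Bernoulli's inequality gives $k\le2+1/k$, so $D<k\le1+\sqrt2$. Finally, $\alpha D\ge2/C$ gives $\sigma\ge C-1-C/\beta=1/(k\beta)$.

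### B. Price setting for divisible tasks

Algorithm 1 takes a peak target $B$ and adjusts each price in proportion to the load it observes.

---
**Algorithm 1** $minSpread$ Price Setting

**Input:** a target $B>0$ and access to the total load $X(\cdot)$
**Output:** tariffs $p^0,p^1,\dots$

1: $p^0=(1,\dots,1)$
2: **for** $j=0,1,2,\dots$ **do**
3: $\quad p^{j+1}_t=\max\{1,\ p^j_tX_t(p^j)/B\}$ for every slot $t$
4: **end for**

---

LEMMA 1: *The total cost $\Lambda_t(p)=p_tX_t(p)$ is nondecreasing in every price, homogeneous of degree one, and continuous.*

Let $p\le p'$, and consider one household, with primes marking its response to $p'$.

Suppose it is greedy and $\lambda\le\lambda'$ before task $i$. Since $w\ge w'$, we have $\sum_{t\in I_i}w'_t(u_i-\lambda'_t)^+\le e_i$. Hence $u'_i\ge u_i$, and $\lambda\le\lambda'$ persists.

Suppose it is exact and $\lambda_t>\lambda'_t$ for some $t$. Put $u=\lambda'_t$ and $A=\{s:\lambda_s>u\ge\lambda'_s\}$. A task that uses $A$ under $p$ has $\lambda>u$ throughout its window. That window contains a slot with $\lambda'\le u$, so under $p'$ the task uses only slots of $A$. Thus $x(A)\le x'(A)$. But $x_s=w_s\lambda_s>w'_s\lambda'_s=x'_s$ on the nonempty set $A$, a contradiction. Taking $p=p'$ also shows that the exact load is unique.

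Scaling all prices leaves the loads unchanged, which gives homogeneity. Consequently $p/\theta\le p'\le\theta p$ implies $\Lambda(p)/\theta\le\Lambda(p')\le\theta\Lambda(p)$, which gives continuity. □

THEOREM 1: *For divisible tasks, the iterates of Algorithm 1 are nondecreasing, and $X_t(p^j)\ge B$ whenever $p^j_t>1$. They are bounded if and only if some tariff has peak at most $B$. In that case they converge to such a tariff with the least possible spread $R$, and for every $\eta>0$ at most $n\ln R/\ln(1+\eta)$ iterates have peak above $(1+\eta)B$.*

The update $F(p)=\max\{1,\Lambda(p)/B\}$ is monotone and $p^1\ge p^0$, so the iterates are nondecreasing. If $p^j_t>1$, then $p^{j+1}_t\ge p^j_t$ forces $X_t(p^j)\ge B$.

Let $q$ have peak at most $B$, scaled so that $\min q=1$. Then $F(q)\le q$, so $p^j\le q$ for all $j$. Conversely, bounded iterates converge to a fixed point $p^*$, which satisfies $X(p^*)\le B$ in every slot. Since $1\le p^*\le q$ for every such $q$, the tariff $p^*$ has the least spread, and $\max p^*\le R$.

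An iterate with peak above $(1+\eta)B$ increases $\sum_t\ln p_t$ by more than $\ln(1+\eta)$. This sum stays between $0$ and $n\ln R$. □

### C. The spread that suffices

For $g\ge0$ and an interval $J$ of slots, define the weighted average and the maximal function

$$\langle g\rangle_J=\frac{1}{w(J)}\sum_{t\in J}w_tg_t,\qquad (M_wg)_t=\max_{J\ni t}\,\langle g\rangle_J.$$

A *component* of a set of slots is a maximal interval inside it.

LEMMA 2: *Let $w>0$ and $\lambda,y\ge0$ be vectors. Suppose that for every $u>0$ and every component $J$ of $\{\lambda\ge u\}$,*

$$\sum_{t\in J}w_t(\lambda_t-u)\le y(J). \tag{3}$$

*Then $\sum_tw_t\lambda_tg_t\le\sum_ty_t(M_wg)_t$ for every $g\ge0$.*

The components, taken over all $u>0$, form a finite family in which any two members are nested or disjoint. For a member $J$, let $U_J$ be the set of levels $u$ at which it is a component. Put $\mu_J=w(J)\,|U_J|$, where $|U_J|$ is Lebesgue measure. Slicing $\lambda$ into levels gives

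$$\sum_tw_t\lambda_tg_t=\sum_J\mu_J\langle g\rangle_J,\qquad \sum_{J'\subseteq J}\mu_{J'}=\sum_{t\in J}w_t(\lambda_t-\inf U_J)\le y(J).$$

Fix $z>0$. Among members with $\langle g\rangle_J>z$, the maximal ones are disjoint and lie in $\{M_wg>z\}$. Therefore

$$\sum_{J:\ \langle g\rangle_J>z}\mu_J\le y(\{M_wg>z\}).$$

Integrating over $z$ proves the lemma. □

Condition (3) holds when $\lambda$ is a household's final cost vector and $y$ is the load of any feasible schedule of its tasks. For a greedy household, follow $\sum_{t\in J}w_t(\lambda_t-u)^+$ through the run. Task $i$ raises it by at most $e_i$, and only if $u_i>u$ and $I_i$ meets $J$. In that case the final costs exceed $u$ throughout $I_i$. Hence $I_i\subseteq J$, and $y$ places all of $e_i$ in $J$. For an exact household, every task that uses $J$ has $\lambda\ge u$ throughout its window, so again its window lies in $J$.

We take the vectors $y$ from a centrally optimal schedule and sum over households. For every tariff and every $g\ge0$, this gives

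$$\sum_tX_t(p)\,g_t\le OPT\sum_t(M_wg)_t. \tag{4}$$

LEMMA 3 ([2], [15]): *For every $g\ge0$ and $u>0$,*

$$\sum_{t:\,(M_wg)_t>u}w_t(u-g_t)+\sum_{t:\,g_t>u}w_t(u-g_t)\le0.$$

The set $E=\{M_wg>u\}$ is the union of the intervals $J$ with $\sum_{t\in J}w_t(g_t-u)>0$. A minimal subfamily with the same union covers each slot at most twice. Let $E_2$ be the set of slots it covers twice. Summing over this subfamily gives

$$0\le\sum_{t\in E}w_t(g_t-u)+\sum_{t\in E_2}w_t(g_t-u).$$

The last sum is at most $\sum_{t:\,g_t>u}w_t(g_t-u)$. □

The next lemma is the main step. It applies the maximal function to a power of the tariff itself. The maximal inequality has slack at the most expensive slot, and this slack bounds the highest price.

LEMMA 4: *Let $p\ge1$. Put $g_t=p_t^{1/\alpha}$ where $p_t>1$, and $g_t=0$ elsewhere. If $\sum_t(M_wg)_t\ge C\sum_tg_t$, then $\max p\le R_\alpha(n)$.*

We may assume $\max p>1$. Let $u_0=(D/e)^{1/\alpha}$, which is less than $1$ by (2). Define

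$$\psi(u)=\begin{cases}0,&u<u_0,\\ \max\{1/u,\ u^{\alpha-1}/D\},&u\ge u_0,\end{cases}\qquad \Psi(u)=\int_0^u\psi.$$

On $[u_0,D^{1/\alpha}]$ we have $\Psi(u)=(1+\ln(u^\alpha/D))/\alpha$. Beyond that interval, $\Psi(u)=u^\alpha/(\alpha D)$. Hence $\Psi(u)\le u^\alpha/(\alpha D)$ everywhere.

Write $z_t=(M_wg)_t$, so that $z_t\ge g_t$. Multiplying Lemma 3 by $\psi(u)$ and integrating gives

$$\sum_t\Phi_t\le0,\qquad \Phi_t=w_t\left[\int_{g_t}^{z_t}(u-g_t)\psi(u)\,du-2\int_0^{g_t}\Psi(u)\,du\right]. \tag{5}$$

If $p_t=1$, then $w_t=1$ and $g_t=0$. Since $u\psi(u)\ge1$ for $u\ge u_0$, we get $\Phi_t\ge z_t-u_0$.

If $p_t>1$, then $g_t>1>u_0$ and $w_t=g_t^{-\alpha}$. The lower bound $\psi(u)\ge u^{\alpha-1}/D$ on $[g_t,z_t]$ and the upper bound on $\Psi$ give $\Phi_t\ge g_t\,\varphi(z_t/g_t)$, where

$$\varphi(s)=\frac1D\left[\int_1^s(v-1)v^{\alpha-1}dv-\frac2{\alpha\beta}\right]=\frac{\alpha s^\beta-\beta s^\alpha-1}{\alpha\beta D}.$$

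Equation (1) says that $\varphi(C)=0$. The derivative $\varphi'(s)=(1-1/s)s^\alpha/D$ increases on $[1,\infty)$ and equals $1$ at $s=C$. By convexity $\varphi(s)\ge s-C$, so $\Phi_t\ge z_t-Cg_t$.

At a slot where $g$ is largest, $z_t=g_t$. Since $\varphi(1)=1-C+\sigma$, the bound there improves to $\Phi_t\ge z_t-Cg_t+\sigma\max g$.

Substituting these bounds into (5) yields

$$0\ \ge\ \sum_tz_t-C\sum_tg_t+\sigma\max g-nu_0\ \ge\ \sigma\max g-nu_0.$$

Therefore $\max p=(\max g)^\alpha\le(D/e)(n/\sigma)^\alpha$. □

THEOREM 2: *For every $\alpha>0$ and every population with divisible tasks, some tariff of spread at most $R_\alpha(n)$ has peak at most $c(\alpha)\,OPT$. Algorithm 1 with $B=c(\alpha)\,OPT$ converges to one.*

Let $p$ be any iterate, and take $g$ as in Lemma 4. By Theorem 1, $X_t(p)\ge B$ wherever $g_t>0$. Inequality (4) then gives $C\sum_tg_t\le\sum_t(M_wg)_t$, so $\max p\le R_\alpha(n)$. The iterates are bounded, and Theorem 1 applies. □

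### D. The spread that is necessary

The hard populations have lopsided windows around a common center. They are modeled on the intervals that are extremal for power functions in [2].

THEOREM 3: *Let $\alpha>0$ and $R\ge1$, and let $a\ge1$ be an integer. Suppose that $n\ge4e\,aC(eR)^{1/\alpha}$. Then there is a population with one divisible task per household and $OPT=1$ for which every tariff of spread at most $R$ has peak at least $C(1+1/a)^{-(1+2\alpha)}$.*

Put $N=\lfloor n/2\rfloor$, $\delta=1/C$, $T=aR^{1/\alpha}$ and $m=\lceil CT\rceil$. Since $m\le2CT$, the hypothesis gives $N+1\ge me^{\beta/\alpha}$.

Label consecutive slots $-N,\dots,-a,a,\dots,N$, so that $-a$ and $a$ are adjacent. Any other slots stay unused. For each $j=a,\dots,N$, create two households, each with one task of energy $1$. Their windows consist of the slots with labels in $[-\delta j,j]$ and in $[-j,\delta j]$. Placing these tasks at $j$ and $-j$ gives load $1$ in every labeled slot, so $OPT=1$.

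A household with window $I$ puts $w_t/w(I)$ in slot $t\in I$. Define reference weights $v_t=\min\{|t|,T\}^\alpha$, and let $V_j$ be the $v$-weight of either window with index $j$.

Fix a tariff of spread at most $R$, and let $t$ maximize $w_t/v_t$ over the labeled slots. If $|t|>T$, then $v_t=Rv_a$ and $w_t\le Rw_a$, so $a$ is also a maximizer. By symmetry we may therefore assume $a\le t\le T$. Maximality gives $w_t/w(I)\ge v_t/v(I)$ for every window $I\ni t$. Hence

$$X_t(p)\ge t^\alpha\big(H(t)+H(\lceil Ct\rceil)\big),\qquad H(s)=\sum_{j=s}^N\frac1{V_j}. \tag{6}$$

We bound $V_j$ in two ways. For $x>0$, the sum of $i^\alpha$ over integers $a\le i\le x$ is at most $((1+1/a)x)^\beta/\beta$. Indeed, it is empty if $x<a$ and at most $(x+1)^\beta/\beta$ otherwise. Also, a window with index $j$ has at most $(1+\delta)j$ slots, each of weight at most $T^\alpha$. Thus

$$\frac1{V_j}\ge\gamma j^{-\beta}\quad\text{and}\quad\frac1{V_j}\ge\frac1{(1+\delta)jT^\alpha},\qquad\text{where }\gamma=\frac{\beta\,(1+1/a)^{-\beta}}{1+\delta^\beta}.$$

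The second bound gives

$$H(m)\ge\frac{\ln((N+1)/m)}{(1+\delta)T^\alpha}\ge\frac{\beta}{\alpha(1+\delta)T^\alpha}\ge\frac{\beta\,\delta^\alpha}{\alpha(1+\delta^\beta)T^\alpha}\ge\frac\gamma\alpha m^{-\alpha}.$$

For every integer $s$ with $a\le s\le m$, the first bound now gives

$$H(s)\ge\gamma\int_s^mx^{-\beta}dx+H(m)\ge\frac\gamma\alpha s^{-\alpha}.$$

Both $t$ and $\lceil Ct\rceil$ lie in this range, and $\lceil Ct\rceil\le(1+1/a)Ct$. From (6),

$$X_t(p)\ge(1+1/a)^{-(1+2\alpha)}\cdot\frac{\beta(1+\delta^\alpha)}{\alpha(1+\delta^\beta)}.$$

The last fraction equals $C$, because (1) reads $\alpha C=\beta+\delta^\alpha$. □

THEOREM 4: *For divisible tasks, as $n\to\infty$ and uniformly over $R\ge1$,*

$$\rho(n,R)=(1+o(1))\;c\!\left(\frac{\ln(eR)}{\ln n}\right).$$

Put $\alpha^*=\ln(eR)/\ln n$, so that $\alpha^*\ge1/\ln n$. Fix $A>0$ and $\eta\in(0,1/2)$, and suppose first that $\alpha^*\le A$. For both choices $\alpha=(1\pm\eta)\alpha^*$ we have $C=O(\ln n)$, and (2) gives $1/\sigma\le4(1+2A)$.

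Take $\alpha=(1-\eta)\alpha^*$. For large $n$, (2) gives

$$D(n/\sigma)^\alpha\le(Cn/\sigma)^\alpha\le n^{\alpha^*}=eR.$$

By Theorem 2, $\rho(n,R)\le c((1-\eta)\alpha^*)$.

Next take $\alpha=(1+\eta)\alpha^*$ and $a=\lceil\ln n\rceil$. Then $(eR)^{1/\alpha}=n^{1/(1+\eta)}$, so Theorem 3 applies for large $n$. It gives $\rho(n,R)\ge(1-o(1))\,c((1+\eta)\alpha^*)$. Both estimates are uniform over $\alpha^*\le A$.

The function $\alpha c(\alpha)$ extends to a positive continuous function on $[0,2A]$. Hence $c((1\pm\eta)\alpha^*)/c(\alpha^*)\to1$ uniformly as $\eta\to0$. This proves the claim for $\alpha^*\le A$.

If $\alpha^*>A$, monotonicity in $R$ places both $\rho(n,R)$ and $c(\alpha^*)$ between $1$ and $(1+o(1))c(A)$. Since $c(A)\to1$ as $A\to\infty$, the theorem follows. □

## IV. Price Setting with Atomic Tasks

We now turn to the appliance tasks of [1]. Task $i$ draws rate $r_i$ during $l_i$ consecutive slots of its window. The $minMax$ algorithm takes the tasks in an order independent of the tariff. For each one it chooses the earliest placement that minimizes the largest value of $p_t(x_t+r_i)$ over the occupied slots.

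Identical atomic households make identical choices, and those choices jump as prices vary. We account for this in two ways. First, let $G$ be the sum, over households, of the household's largest rate. Second, suppose that all lengths lie in $[\ell,L]$, and cut the horizon into *blocks* of $L$ slots, with the last possibly shorter. Under *noise $\varepsilon$*, each household multiplies the prices of each block by an independent uniform factor from $[1,1+\varepsilon]$ and then runs $minMax$ unchanged.

THEOREM 5: *Let $\kappa=1$ if $L=1$, and $\kappa=6L/\ell$ otherwise. For all $\alpha,\varepsilon>0$ and every population of atomic $minMax$ households under noise $\varepsilon$, some tariff of spread at most $R_\alpha(n)$ keeps the expected load of every slot at most*

$$B=(1+\varepsilon)\,c(\alpha)\,(\kappa\,OPT+G).$$

We use tariffs that are constant on blocks, and apply Lemmas 2 and 4 with blocks in place of slots. Fix a household and its noisy prices $q_b$. Let $r$ be its largest rate, and let $\bar x_b$ be its largest final load in block $b$. Let $y_b$ be its energy in block $b$ under a centrally optimal schedule, with $y_b=0$ outside the horizon. Put $\lambda_b=q_b(\bar x_b+r)$.

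Let $J$ be a component of $\{\lambda\ge u\}$. Call a task *high* if its chosen placement meets $J$ and had largest cost above $u$ when it was chosen. For $b\in J$, consider a slot that attains $\bar x_b$. The tasks that covered this slot and left its load above $u/q_b$ are high, and their rates sum to at least $\bar x_b-u/q_b$. By the greedy choice, every possible placement of a high task meets a block with $\lambda>u$.

If $L=1$, the window of a high task therefore lies in $J$. So (3) holds with weights $1/q_b$ and with $\tilde y_b=r+y_b$ in place of $y_b$.

If $L>1$, the window of a high task cannot extend beyond a block adjacent to $J$. If it did, that block would contain a whole placement and would belong to $\{\lambda\ge u\}$. The rates of the high tasks thus sum to at most $1/\ell$ times the $y$-energy in $J$ and its two neighbors. Each task meets at most two blocks, so (3) holds with

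$$\tilde y_b=r+\frac2\ell\,(y_{b-1}+y_b+y_{b+1}).$$

In both cases the values $\tilde y_b$ sum over households to at most $\kappa\,OPT+G$. Moreover $M_{1/q}\,g\le(1+\varepsilon)M_wg$. Let $Z_b(p)$ be the sum over households of $\mathbb E\,\bar x_b$. Lemma 2 gives, for every $g\ge0$,

$$\sum_bZ_b(p)\,g_b\le\frac BC\sum_b(M_wg)_b. \tag{7}$$

Each $Z_b$ is continuous, because it integrates a bounded measurable function against a density that varies continuously in $L^1$ with $p$. Fix $R'>R_\alpha(n)$. By Brouwer's theorem, the map

$$p_b\mapsto\min\{R',\ \max\{1,\ p_bZ_b(p)/B\}\}$$

has a fixed point with all coordinates in $[1,R']$. At this point $Z_b\ge B$ whenever $p_b>1$. Inequality (7) and Lemma 4 give $\max p\le R_\alpha(n)<R'$. The upper cutoff is therefore inactive, so $Z_b\le B$ for every block. Finally, $Z_b$ bounds the expected load of each slot in block $b$. □

For $L=1$, the constant $c(\alpha)$ is asymptotically best possible. Cut each task of Theorem 3 into $K$ one-slot tasks of rate $1/K$. Considering the last piece placed in a slot $t$ gives

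$$p_tx_t\le(1+\varepsilon)\,p_s\,(x_s+1/K)\qquad\text{for all }s,t\text{ in the window }I. \tag{8}$$

Multiplying by $w_t$ and summing over $t$ yields $x_s\ge w_s/((1+\varepsilon)w(I))-1/K$. As $K\to\infty$ and $\varepsilon\to0$, we have $G\to0$ and recover the lower bound of Theorem 3.

For longer tasks, some factor $\kappa>1$ is unavoidable, even with unlimited spread.

THEOREM 6: *For every integer $K\ge10$ there is a population on four slots, with task lengths at most two, $OPT=1$ and $G=3/K$, such that every tariff under noise $\varepsilon\le1/10$ leaves some slot with expected load above $1.1$.*

Each of three households has $K$ tasks of rate $1/K$. The first has tasks of length two with window $\{1,2,3,4\}$. The second and third have tasks of length one, with windows $\{2,3\}$ and $\{3,4\}$. Placing the three loads on $\{1,2\}$, $\{3\}$ and $\{4\}$ shows that $OPT=1$.

Let $f_h$ be the expected load of household $h$ in slot $h$, and suppose that no slot has expected total load above $1.1$. Slots $2,3,4$ together carry $4-f_1$, so $f_1\ge0.7$. Slot $2$ carries at least $f_1+f_2$, so $f_2\le0.4$. Slots $2,3$ together carry at least $2+f_3$, so $f_3\le0.2$.

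Taking expectations in (8) gives $0.6\,p_3\le0.55\,p_2$ and $0.8\,p_4\le0.33\,p_3$. Hence $p_2>p_3>p_4$. Compare the last task that the first household puts on $\{1,2\}$ with the alternative $\{3,4\}$. In expectation, this gives

$$p_2f_1\le(1+\varepsilon)\,p_3\,(1-f_1+1/K).$$

Thus $0.7\,p_2\le0.44\,p_3$, a contradiction. □

## V. Numerical Study

Table II evaluates Theorem 2, with decimals rounded up. The entries are worst-case guarantees for divisible tasks, and no simulation is involved.

**TABLE II. Spread sufficient for a given peak**

| $\alpha$ | Peak$/OPT$ | Sufficient spread | At $n=24$ |
|---|---|---|---|
| $1/4$ | $7.43$ | $\max\{1,\ 0.446\,n^{1/4}\}$ | $1$ |
| $1/2$ | $4$ | $\max\{1,\ \sqrt n/2\}$ | $2.45$ |
| $1$ | $1+\sqrt2$ | $\max\{1,\ 2n/e\}$ | $17.7$ |
| $2$ | $1.678$ | $2.83\,n^2$ | $1631$ |

By Theorem 3, the exponent in each row is optimal for the target $c(\alpha)$. We do not claim that the coefficients, or the values at $n=24$, are optimal.

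Xiao et al. [1] suggest that pricing may have to be combined with consumption caps, because tasks cannot be shifted far. Theorem 4 identifies a separate obstacle, since $OPT$ obeys the same windows as the households. In the worst case, a tariff of fixed spread loses a factor of order $\log n$ even when the available flexibility permits a perfectly flat load on the slots in use.

## VI. Conclusion

We have determined the asymptotic worst-case trade-off between price spread and peak load for minmax households with divisible tasks. A spread of $n^\alpha$ yields the factor $c(\alpha)$, the sharp constant of the uncentered maximal inequality on $L^{1+\alpha}(\mathbb R)$. A feedback rule converges to the least spread for each population and attainable target. For atomic tasks under small price noise, the upper bound holds in expectation, with a granularity term and a factor depending on task lengths. Theorem 6 shows that this last factor cannot be removed, and its best value remains open.
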